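\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\reg}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{noise}{Noise Assumption (NA)}

\title{An Elementary Proof of Fast Rates in Similarity Learning\\ for Pointwise ROC Curve Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A similarity function is often judged by its true positive rate at a prescribed false positive rate. Vogel, Bellet and Cl\'emen\c{c}on (2018) studied the empirical version of this criterion. Their main theorem states that a noise assumption with exponent $a\in[0,1]$ improves the universal learning rate $n^{-1/2}$ to $n^{-(2+a)/4}$. Their argument relies on the Hoeffding decomposition, an inequality for degenerate $U$-processes, Talagrand's inequality, localization and a fixed point equation. We give a short proof that uses none of these: it splits the sample in two and applies one elementary inequality for i.i.d.\ averages twice. The resulting rate, $n^{-(1+2a)/(2+2a)}\sqrt{\log n}$, is faster than the original one for $0<a<1$. We obtain the original statement for every $a<1$, and the original rate for $a=1$ when the class is finite. In the remaining case we show that the statement is false, and that our factor $\sqrt{\log n}$ is the exact correction.
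\end{abstract}

\section{Introduction}

Verification systems decide whether two observations belong to the same class by comparing a similarity score with a threshold. The acceptable proportion of false matches is usually fixed in advance, and the score should detect as many true matches as this allows. \citet{VBC} formalized the task as \emph{pointwise ROC optimization} over pairs, extending the work of \citet{CV} on single observations. Since each training point appears in many pairs, the empirical objective and constraint involve $U$-statistics.

This dependence causes little trouble at the rate $n^{-1/2}$, because a $U$-statistic is an average of means of independent pairs \citep{Hoeffding}. That reduction loses the small variance of the $U$-statistic, which is what produces fast rates. Following \citet{CLV}, fast rates are therefore usually proved with the theory of degenerate $U$-processes.

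In this paper, we show that the fast rate theorem of \citet[Theorem~2]{VBC} does not need this theory. Our contributions are the following.

\medskip\noindent\textbf{A short proof of the universal and fast rates.}
We split the sample into two halves and keep all the pairs that join one half to the other. This preserves the order of the variance. Given one half, we face an ordinary empirical process in the other, and Sauer's lemma still counts its values. A symmetrization argument then suffices. We also prove the universal rate on which the fast rate builds, so no result of \citet{VBC} and no inequality for $U$-processes is assumed.

\medskip\noindent\textbf{A better exponent and the exact endpoint.}
For $0<a<1$, the proof improves the original bound by a power of $n$. For $a=1$, it gives $n^{-3/4}$ for finite classes and $n^{-3/4}\sqrt{\log n}$ in general. An example shows that the logarithm, which is absent from the original statement, is necessary.

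\medskip
Section~\ref{sec:background} sets up the problem and discusses earlier proofs. Section~\ref{sec:guarantees} states the learning rates, and Section~\ref{sec:sharp} justifies the two corrections we make to the original statements. All proofs are given in full in the supplementary material.

\section{Background and Preliminaries}\label{sec:background}

We first recall the setting of \citet{VBC} and then describe the work on which we draw. We write $\I\{\cdot\}$ for an indicator and $Pg$ for the integral of $g$ with respect to a measure $P$. All suprema are assumed to be measurable.

\subsection{Probabilistic Framework}

Let $Z=(X,Y)$ have law $P$ on $\X\times\{1,\dots,K\}$, and let $Z'=(X',Y')$ be an independent copy. Put $p=\p\{Y=Y'\}$ and $\eta(x,x')=\p\{Y=Y'\mid X=x,X'=x'\}$. A \emph{similarity function} is a measurable symmetric map $S:\X^2\to[0,1]$. Its positive and negative risks are
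\[
R^+(S)=\E[S(X,X')\mid Y=Y'],\qquad R^-(S)=\E[S(X,X')\mid Y\neq Y'].
\]

\paragraph{Pointwise ROC optimization.}
Given $\alpha\in(0,1)$, the aim is to maximize $R^+(S)$ subject to $R^-(S)\le\alpha$. Like \citet{VBC}, we assume that the cdf of $\eta(X,X')$ given $Y\ne Y'$ is invertible. Let $Q$ be its quantile of level $1-\alpha$ and let $S^*=\I\{\eta\ge Q\}$, so that $R^-(S^*)=\alpha$. Define
\[
\reg(S)=R^+(S^*)-R^+(S),\qquad L(S)=\E\big[\,|\eta-Q|\,|S-S^*|\,\big],
\]
where the functions are evaluated at $(X,X')$. We have $|\eta-Q||S-S^*|=(\eta-Q)(S^*-S)$ and $\eta-Q=(1-Q)\eta-Q(1-\eta)$. Hence
\begin{equation}\label{eq:L}
L(S)=p(1-Q)\,\reg(S)+(1-p)Q\,\big(R^-(S)-\alpha\big).
\end{equation}
In particular, $L$ is affine in $S$. Since $L\ge0$, the rule $S^*$ is optimal. Thus $R^+(S^*)$ is the value of the optimal ROC curve at $\alpha$, and $\reg(S)$ is the regret that we want to bound.

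\subsection{Connections to Existing Proofs}

The proof of \citet{VBC} follows the scheme of \citet{CLV}. It writes the empirical regret as a linear term plus a degenerate $U$-statistic, and bounds the latter by an inequality of \citet{AG}. It then controls the variance of the linear term and solves a fixed point inequality. The details are given for finite classes. For VC-major classes, the reader is referred to Talagrand's inequality and the localization method in \citet{BBL}. We know of no other proof of the theorem. The same decomposition underlies the Bernstein-type inequalities for $U$-processes of \citet{Arcones} and \citet{MY}, and the recent fast rates of \citet{TCGE} for pairwise quantile regression.

Several of our ingredients are known. Identity \eqref{eq:L}, and its combination with the universal bound on $R^-$, come from \citet{CV} and \citet{VBC}. Averaging over permutations is due to \citet{Hoeffding}, and random bipartitions are a standard decoupling device \citep[Section~6.1]{Vershynin}. Our Lemma~\ref{lem:iid} is a variant of the shifted symmetrization and offset Rademacher bounds of \citet{LRS} and \citet[Lemmas~4 and~5]{ZH}; see also \citet{Wegkamp}. Lemma~\ref{lem:var} is the margin inequality of \citet{Tsybakov} applied conditionally on $X$. It replaces the Cauchy--Schwarz step of \citet{CLV} by H\"older's inequality. What we add to these is the passage from i.i.d.\ averages to $U$-processes in Lemma~\ref{lem:U}, and its application to level sets.

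\section{Statistical Guarantees for Generalization}\label{sec:guarantees}

Let $Z_1,\dots,Z_n$ be independent copies of $Z$, with $n\ge2$. For a symmetric kernel $f$, set
\[
U_nf=\binom n2^{-1}\sum_{i<j}f(Z_i,Z_j),\qquad \nu_nf=U_nf-\E f(Z,Z').
\]
To a similarity function $S$ we attach the kernels $h_S^+(z,z')=S(x,x')\I\{y=y'\}$ and $h_S^-(z,z')=S(x,x')\I\{y\ne y'\}$. The empirical risks are $\widehat R_n^\pm(S)=U_nh_S^\pm/U_nh_1^\pm$, where the index $1$ is the constant function and $0/0=0$. Given a class $\Scal_0$ of similarity functions and a tolerance $\Phi$, the learner solves
\begin{equation}\label{eq:erm}
\max_{S\in\Scal_0}\widehat R_n^+(S)\quad\text{subject to}\quad \widehat R_n^-(S)\le\alpha+\Phi .
\end{equation}
The tolerance is calibrated on the following standard bound, where $C$ is the universal constant of the Vapnik--Chervonenkis inequality recalled in Section~\ref{app:defs}.

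\begin{lemma}\label{lem:vc}
If $\Scal_0$ is VC-major with dimension $V<\infty$, then $\E\sup_{S\in\Scal_0}|\nu_nh_S^\pm|\le2C\sqrt{V/n}$. Moreover, $\E|\nu_nh_1^\pm|\le n^{-1/2}$.
\end{lemma}

We begin with the rate that needs no noise condition.

\begin{theorem}\label{thm:slow}
Let $\Scal_0$ be VC-major with dimension $V<\infty$, and let $\kappa\le p\le1-\kappa$ for some $\kappa>0$. Fix $\delta\in(0,1)$ and $n\ge2$, and take
\[
\Phi=2C\kappa^{-1}\sqrt{\frac Vn}+2\kappa^{-1}(1+\kappa^{-1})\sqrt{\frac{\log(6/\delta)}{n-1}} .
\]
With probability at least $1-\delta$, every solution $\hat S_n$ of \eqref{eq:erm} satisfies
\begin{equation}\label{eq:slow}
R^+(\hat S_n)\ge\sup_{S\in\Scal_0:\,R^-(S)\le\alpha}R^+(S)-\Phi
\qquad\text{and}\qquad R^-(\hat S_n)\le\alpha+2\Phi .
\end{equation}
\end{theorem}

\begin{remark}{\sc (On the universal rate)}
Our $\Phi$ is the tolerance $\Phi_{n,\delta/2}$ of \citet{VBC}. The first inequality is that of their Theorem~1, without its lower bound on $n$. The second is the one in their Theorem~2. Their Theorem~1 has $\alpha+\Phi$ in its place, which is false in general by Proposition~\ref{prop:sharp}(ii).
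\end{remark}

Faster rates hold when $\eta$ is seldom close to the threshold $Q$, in the following sense.

\begin{noise}
For some $a\in[0,1]$ and $c<\infty$, we have $\E_{X'}\big[|\eta(X,X')-Q|^{-a}\big]\le c$ almost surely.
\end{noise}

\begin{theorem}\label{thm:fast}
In the setting of Theorem~\ref{thm:slow}, assume NA and $S^*\in\Scal_0$. There is a constant $C'$, depending only on $\delta,\kappa,a,c$ and $V$, such that with probability at least $1-\delta$ every solution $\hat S_n$ of \eqref{eq:erm} satisfies $R^-(\hat S_n)\le\alpha+2\Phi$ and
\begin{align}
\reg(\hat S_n)&\le C'\,n^{-(1+2a)/(2+2a)}\sqrt{\log n},\label{eq:new}\\
\reg(\hat S_n)&\le C'\,n^{-(2+a)/4}\qquad\text{if }a<1.\label{eq:old}
\end{align}
If $\Scal_0$ is finite and $C'$ may depend on its cardinality, then \eqref{eq:new} holds without the logarithm, so that \eqref{eq:old} also holds for $a=1$.
\end{theorem}

\begin{remark}{\sc (On the fast rate)}
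The hypotheses are those of \citet[Theorem~2]{VBC}, who state \eqref{eq:old} for all $a\in[0,1]$, with a constant that may also depend on $Q$. In their proof for finite classes, the constant depends on the cardinality, as ours does. Proposition~\ref{prop:sharp}(i) shows that \eqref{eq:old} fails for $a=1$ and general VC-major classes.
\end{remark}

The proof has three steps. First, uniformly over a class of kernels, $\nu_nf$ is at most of order $\lambda v(f)+(\log n)/(\lambda n)$, where $\lambda\in(0,1]$ is fixed in advance and $v(f)=\E[(\E_{Z'}|f(Z,Z')|)^2]$. Second, NA bounds $v(h_S^+-h_{S^*}^+)$ by a power of $L(S)$. Third, Theorem~\ref{thm:slow} and \eqref{eq:L} already give $L(\hat S_n)\le2\Phi$. It only remains to choose $\lambda$.

\section{Sharpness of the Guarantees}\label{sec:sharp}

Our statements are weaker than the printed ones in two places. The next result shows that both changes are forced.

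\begin{proposition}\label{prop:sharp}
There are a distribution $P$ and a level $\alpha$ that satisfy the assumptions of Section~\ref{sec:background} and NA with $a=1$, and for which the following holds with $\kappa=1/2$ and any $\delta<1/2$.
\begin{enumerate}
\item[(i)] There is a VC-major class $\Scal_0$ containing $S^*$ such that, for infinitely many $n$, with probability at least $3/4$, problem \eqref{eq:erm} has a solution and all its solutions satisfy
\[
\reg(\hat S_n)\ge\tfrac14\,n^{-3/4}\sqrt{\log n}.
\]
\item[(ii)] There is a VC-major class for which $\p\{R^-(\hat S_n)>\alpha+\Phi\}\to1/2$.
\end{enumerate}
\end{proposition}

In (i), the tolerance leaves room for about $\sqrt n$ perturbations of $S^*$ that add mass $n^{-1/2}$ on disjoint sets. The empirical gain of each fluctuates at the scale $n^{-3/4}$, and the largest fluctuation is greater by a factor of order $\sqrt{\log n}$. Such star-like configurations are a known source of logarithmic factors in classification \citep[see][]{ZH}.

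\section{Conclusion}

Fast rates for pointwise ROC optimization follow from the universal rate, H\"older's inequality and two uses of one symmetrization bound. The argument improves the exponent for $0<a<1$ and gives the exact worst-case order for solutions of \eqref{eq:erm} at $a=1$. We have not determined whether \eqref{eq:new} is sharp for $0<a<1$, and we have not revisited the separate results of \citet{VBC} on subsampled pairs.

\appendix
\section*{SUPPLEMENTARY MATERIAL}

\section{Technical proofs}

\subsection{Definitions and classical facts}\label{app:defs}

Throughout, $m=\lfloor n/2\rfloor\ge n/3$. For a similarity function $S$, write $S^{[u]}=\I\{S>u\}$, so that $S=\int_0^1S^{[u]}\,du$.

\begin{definition}
The class $\Scal_0$ is VC-major with dimension $V$ if $\{S^{[u]}:S\in\Scal_0,\ u\in\mathbb R\}$ has VC dimension $V$.
\end{definition}

We use three textbook facts \citep[see][Section~3]{BBL}. In the first two, $\Gcal$ is a class of indicator functions of VC dimension at most $V$, with $V\ge1$.
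\begin{itemize}
\item \emph{Sauer's lemma.} The class $\Gcal$ has at most $(k+1)^V$ restrictions to any $k$ points.
\item \emph{The VC inequality.} If $\zeta_1,\dots,\zeta_m$ are i.i.d., then
\[
\E\sup_{g\in\Gcal}\Big|\frac1m\sum_{i=1}^mg(\zeta_i)-\E g(\zeta_1)\Big|\le2C\sqrt{V/n}.
\]
The universal constant $C$ is normalized with $n$ under the root, as in the discussion of Corollary~3 of \citet{CLV}, from which the tolerance $\Phi$ originates.
\item \emph{The bounded differences inequality.} If a function $D$ of $n$ independent variables changes by at most $\gamma$ when one of them is changed, then $\p\{D>\E D+t\}\le e^{-2t^2/(n\gamma^2)}$ for $t>0$.
\end{itemize}
The last two facts serve only for the universal rate, where the original proof also relies on them.

Finally, for a symmetric kernel $f$, the statistic $U_nf$ is the average over all permutations of the sample of either of the two quantities
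\begin{equation}\label{eq:perm}
\frac1m\sum_{i=1}^mf(Z_i,Z_{m+i}),\qquad\qquad\frac1{m^2}\sum_{i,j=1}^mf(Z_i,Z_{m+j}).
\end{equation}
Indeed, each single term $f(Z_i,Z_{m+j})$ averages to $U_nf$.

\subsection{Proof of Theorem~\ref{thm:slow}}

\begin{proof}[Proof of Lemma~\ref{lem:vc}]
We have $|\nu_nh_S^\pm|\le\sup_u|\nu_nh^\pm_{S^{[u]}}|$. For each sign, the kernels $h^\pm_{S^{[u]}}$ are the indicators of the level sets intersected with one fixed set, so their VC dimension is at most $V$. By Jensen's inequality, we may replace $U_n$ by the first average in \eqref{eq:perm}, to which the VC inequality applies. The same replacement gives $\E|\nu_nh_1^\pm|\le(4m)^{-1/2}\le n^{-1/2}$.
\end{proof}

Put $\ell=\sqrt{\log(6/\delta)/n}\ge n^{-1/2}$. Since $\kappa\le1/2$, we have $\kappa\Phi\ge2C\sqrt{V/n}+6\ell$. Choose $\bar S\in\Scal_0$ with $R^-(\bar S)\le\alpha$ and with $R^+(\bar S)$ within $\ell$ of the supremum in \eqref{eq:slow}, taking $\bar S=S^*$ if $S^*\in\Scal_0$. (If no element of $\Scal_0$ has $R^-\le\alpha$, the first claim is void and we omit $D^+$ below.) Let
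\[
D^+=\sup_{S\in\Scal_0}\nu_n(h_S^+-h_{\bar S}^+),\qquad D^-=\sup_{S\in\Scal_0}|\nu_nh_S^-|+|\nu_nh_1^-|.
\]
By Lemma~\ref{lem:vc}, both have mean at most $2C\sqrt{V/n}+\ell$. Both change by at most $4/n$ when one observation is changed. By the bounded differences inequality with $t=3\ell$, the event
\[
\Omega=\big\{\max(D^+,D^-)\le\kappa(\Phi-\ell)\big\}
\]
has probability at least $1-\delta/3$. We now work on $\Omega$. The identity
\[
(1-p)\big(\widehat R_n^-(S)-R^-(S)\big)=\nu_nh_S^--\widehat R_n^-(S)\,\nu_nh_1^-
\]
and the bounds $0\le\widehat R_n^-(S)\le1$ give
\begin{equation}\label{eq:neg}
\sup_{S\in\Scal_0}\big|\widehat R_n^-(S)-R^-(S)\big|\le\Phi-\ell .
\end{equation}
Hence $R^-(\hat S_n)\le\alpha+2\Phi$, and $\bar S$ is feasible in \eqref{eq:erm}. The latter implies $U_nh^+_{\hat S_n}\ge U_nh^+_{\bar S}$, that is,
\begin{equation}\label{eq:basic}
p\big(R^+(\bar S)-R^+(\hat S_n)\big)\le\nu_n\big(h^+_{\hat S_n}-h^+_{\bar S}\big).
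\end{equation}
The right-hand side is at most $D^+\le p(\Phi-\ell)$. So \eqref{eq:slow} holds on $\Omega$.\qed

\subsection{Proof of Theorem~\ref{thm:fast}}

In the next two lemmas, $\lambda\in(0,1]$ is fixed and $\psi(t)=e^{\lambda mt/5}$.

\begin{lemma}\label{lem:iid}
Let $\Gcal$ be a class of functions with values in $[-1,1]$ that has at most $N$ restrictions to any $m$ points. Let $A$ be the empirical measure of $Z_1,\dots,Z_m$. Then
\[
\E\,\psi\Big(\sup_{g\in\Gcal}\big[(A-P)g-\lambda Pg^2\big]\Big)\le N .
\]
\end{lemma}

\begin{proof}
Put $\tilde g=g+\lambda g^2/2$, so that $|\tilde g|\le\frac32|g|$. The bracket equals $(A-P)\tilde g-\frac\lambda2(A+P)g^2$. By Jensen's inequality, we may replace $P$ by the empirical measure of an independent sample $Z_1',\dots,Z_m'$. Exchanging $Z_i$ and $Z_i'$ according to independent uniform signs $\varepsilon_i$ preserves the joint law and the quadratic term. After this exchange, the supremum is at most $(H+H')/m$, where
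\[
H=\sup_{g\in\Gcal}\sum_{i=1}^m\Big[\varepsilon_i\tilde g(Z_i)-\frac\lambda2g(Z_i)^2\Big]
\]
and $H'$ has the same law as $H$. By convexity, it suffices to show that $\E e^{tH}\le N$ for $t=2\lambda/5$. Given the $Z_i$, the variable $e^{tH}$ is a maximum of at most $N$ terms. Since $\cosh s\le e^{s^2/2}$ and $9t/4\le\lambda$, each term has conditional mean at most
\[
\exp\Big(\frac t2\sum_{i=1}^m\big[t\,\tilde g(Z_i)^2-\lambda g(Z_i)^2\big]\Big)\le1.\qedhere
\]
\end{proof}

For a kernel $f$, write $d_f(z)=\E|f(z,Z')|$ and $v(f)=Pd_f^2$. Two applications of Lemma~\ref{lem:iid} give its analogue for $U$-processes.

\begin{lemma}\label{lem:U}
Let $\Fcal$ be a class of symmetric kernels with values in $[-1,1]$ that contains $0$ and has at most $N$ restrictions to any $m^2$ pairs. With probability at least $1-\delta/2$,
\[
W:=\sup_{f\in\Fcal}\big[\nu_nf-8\lambda v(f)\big]\le\frac{30\log(2N/\delta)}{\lambda m}.
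\]
\end{lemma}

\begin{proof}
By Markov's inequality, it suffices to show that $\E\psi(W/6)\le N$.

Let $A$ and $B$ be the empirical measures of $Z_1,\dots,Z_m$ and of $Z_{m+1},\dots,Z_{2m}$. By Jensen's inequality and the second average in \eqref{eq:perm}, we may replace $\nu_n$ by
\[
A\otimes B-P\otimes P=(A-P)\otimes B+P\otimes(B-P).
\]
The last term is the conditional expectation of $A\otimes(B-P)$ given $B$. On symmetric kernels, $A\otimes(B-P)$ has the same law as $(A-P)\otimes B$. We give half of the penalty $8\lambda v(f)$ to each term. Convexity and Jensen's inequality then yield $\E\psi(W/6)\le\E\psi(W_1/3)$, where
\[
W_1=\sup_{f\in\Fcal}\big[(A-P)g_f-4\lambda v(f)\big],\qquad g_f(z)=Bf(z,\cdot).
\]

Given $B$, the values of $g_f$ at $m$ points are determined by those of $f$ at $m^2$ pairs. So Lemma~\ref{lem:iid} applies conditionally on $B$, and
\[
G=\sup_{f\in\Fcal}\big[(A-P)g_f-\lambda Pg_f^2\big]\qquad\text{satisfies}\qquad\E\psi(G)\le N.
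\]
Next fix $z$, and apply Lemma~\ref{lem:iid} with parameter $1$ to the sample $B$ and the functions $|f(z,\cdot)|$, whose second moments are at most $d_f(z)$. It shows that
\[
\xi(z)=\sup_{f\in\Fcal}\big[B|f(z,\cdot)|-2d_f(z)\big]\ge0\qquad\text{satisfies}\qquad\E\psi(\xi(z))\le\E e^{m\xi(z)/5}\le N.
\]

Wherever $|g_f|>2d_f$, we have $g_f^2-4d_f^2=(|g_f|-2d_f)(|g_f|+2d_f)\le2\xi$. Thus $g_f^2\le4d_f^2+2\xi$ everywhere, and $W_1\le G+2P\xi$. By convexity,
\[
\E\psi(W_1/3)\le\frac13\,\E\psi(G)+\frac23\int\E\psi(\xi(z))\,P(dz)\le N.\qedhere
\]
\end{proof}

For $a=0$, Theorem~\ref{thm:fast} follows from Theorem~\ref{thm:slow}. From now on, let $a>0$, and put $b=a/(1+a)\le1/2$ and $f_S=h_S^+-h_{S^*}^+$.

\begin{lemma}\label{lem:var}
Under NA, every similarity function $S$ satisfies $v(f_S)\le c^2L(S)^{2b}$.
\end{lemma}

\begin{proof}
Let $w=|\eta-Q|$ and $\Delta=|S-S^*|$, both at most $1$. NA forces $w>0$ almost surely and $c\ge1$. Since $a(1-b)=b$, we have $|f_S|\le\Delta^b=(w\Delta)^b(w^{-a})^{1-b}$. H\"older's inequality gives $d_{f_S}(Z)\le c\,(\E_{X'}[w\Delta])^b$. Square, take expectations and use the concavity of $t\mapsto t^{2b}$.
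\end{proof}

We can now prove the theorem. Apply Lemma~\ref{lem:U} with
\[
\Fcal=\{f_{S^{[u]}}:S\in\Scal_0,\ 0\le u<1\},\qquad\lambda=n^{(b-1)/2}\sqrt{\log n}.
\]
The class $\Fcal$ contains $f_{S^*}=0$, Sauer's lemma allows $N=n^{2V}$, and $\lambda\le1$ because $\log n\le\sqrt n$. With probability at least $1-\delta$, both $\Omega$ and the bound of Lemma~\ref{lem:U} hold. Then $R^-(\hat S_n)\le\alpha+2\Phi$ and $\reg(\hat S_n)\le\Phi$ by \eqref{eq:slow}, so $L(\hat S_n)\le2\Phi$ by \eqref{eq:L}. Using \eqref{eq:basic} and Lemma~\ref{lem:var}, we get
\begin{equation}\label{eq:final}
p\,\reg(\hat S_n)\le\int_0^1\nu_nf_{\hat S_n^{[u]}}\,du
\le8\lambda c^2\int_0^1L\big(\hat S_n^{[u]}\big)^{2b}\,du+W
\le8\lambda c^2(2\Phi)^{2b}+\frac{90\log(2N/\delta)}{\lambda n}.
\end{equation}
The last step uses concavity and the identity $\int_0^1L(\hat S_n^{[u]})\,du=L(\hat S_n)$, which holds because $L$ is affine.

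We have $2\Phi\le\Gamma/\sqrt n$ for a constant $\Gamma=\Gamma(\delta,\kappa,V)$. Substituting $\lambda$ and $N$ in \eqref{eq:final} gives
\[
\reg(\hat S_n)\le\kappa^{-1}\Big(8c^2\Gamma^{2b}+180\big(V+\log(2/\delta)\big)\Big)\,n^{-(1+b)/2}\sqrt{\log n},
\]
which is \eqref{eq:new}. For $0<a<1$ this implies \eqref{eq:old}, because
\[
\frac{1+b}2-\frac{2+a}4=\frac{a(1-a)}{4(1+a)}>0 .
\]

If $\Scal_0$ is finite, take instead $\Fcal=\{f_S:S\in\Scal_0\}$, $N=|\Scal_0|$ and $\lambda=n^{(b-1)/2}$. Then $p\,\reg(\hat S_n)\le\nu_nf_{\hat S_n}\le8\lambda c^2L(\hat S_n)^{2b}+W$. This is again bounded by the right-hand side of \eqref{eq:final}, which is now of order $n^{-(1+b)/2}$.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

This section is not used in the proofs of the theorems.

\paragraph{The distribution.}
Let $\X=I\cup J$, with $I=\{|x|<\frac14\}$ and $J=\{\frac12<|x|<1\}$. Let $\tau(x)$ be the distance from $|x|$ to $\{\frac14,\frac12,1\}$. Give $X$ a density proportional to $\tau$ on each of $I$ and $J$, with mass $\frac12$ on each. Take $K=2$ and $\p\{Y=1\mid X=x\}=(1+x)/2$. Then
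\[
\eta(x,x')=\frac{1+xx'}2,\qquad p=\frac12,\qquad\p\{X\in J,\,Y=y\}=\frac14\quad(y=1,2).
\]
Given $Y\ne Y'$, the law of $\eta(X,X')$ has no atom and has support $[0,1]$, so its cdf is invertible. Choose $\alpha$ so that $Q=5/8$. Then $S^*$ is the indicator of $\{(x,x')\in J^2:xx'>0\}$.

To check NA, note that
\[
2|\eta(x,x')-Q|\ge\big||xx'|-\tfrac14\big|\ge
\begin{cases}
\frac14-|x'|&\text{if }x'\in I,\\
\frac14(1-|x'|)&\text{if }x'\in J,\ x\in I,\\
\frac12(|x'|-\frac12)&\text{if }x'\in J,\ x\in J.
\end{cases}
\]
Hence $|\eta(x,x')-Q|\ge\tau(x')/8$, and NA holds with $a=1$ and $c=8\,\E[1/\tau(X)]<\infty$.

\paragraph{Proof of (i).}
For each large $n$, choose $\lfloor\sqrt n/2\rfloor$ disjoint intervals $I_{n,j}\subset I$ of mass $n^{-1/2}$. Let $T_{n,j}$ be the indicator of $(I_{n,j}\times J)\cup(J\times I_{n,j})$, so that $R^\pm(T_{n,j})=n^{-1/2}$. Set
\[
r_n=\tfrac14n^{-3/4}\sqrt{\log n},\qquad\theta_n=\frac{n^{-1/2}+r_n}{R^+(S^*)},\qquad S_{n,j}=(1-\theta_n)S^*+T_{n,j}.
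\]
Fix $n_1\ge4$ such that $\theta_n<1$ for $n\ge n_1$. For these $n$, each $S_{n,j}$ is a similarity function, with
\[
\reg(S_{n,j})=r_n,\qquad R^-(S_{n,j})\le\alpha+n^{-1/2}.
\]
Let $n_{k+1}=n_k^3$, and let $\Scal_0$ consist of $S^*$ and all the $S_{n_k,j}$. Each level set is $\emptyset$, $\X^2$, $\{S^*=1\}$, some $\{T_{n_k,j}=1\}$, or the union of the last two. The $T_{n_k,j}$ are indexed by intervals, so the level sets have $O(q^2)$ restrictions to any $q$ pairs. Therefore $\Scal_0$ is VC-major.

Take the sample size $n=n_k$ and let $k\to\infty$. On $\Omega$, which has probability at least $5/6$, all the $S_{n,j}$ are feasible by \eqref{eq:neg}. Problem \eqref{eq:erm} amounts to maximizing $U_nf_S$ over the feasible $S$. Let $N_j$ be the number of observations in $I_{n,j}$. For each label, $J$ contains $n/4+O_\p(\sqrt n)$ observations with that label. Also $U_nh^+_{S^*}=R^+(S^*)/2+O_\p(n^{-1/2})$. Hence
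\begin{equation}\label{eq:gain}
2n\,U_nf_{S_{n,j}}\ge N_j\big(1+O_\p(n^{-1/2})\big)-(\sqrt n+nr_n)\big(1+O_\p(n^{-1/2})\big),
\end{equation}
with error terms that do not depend on $j$.

Each $N_j$ is binomial, with mean $\sqrt n$ and standard deviation $\sigma\sim n^{1/4}$. By the Berry--Esseen theorem, its standardized cdf is uniformly within $O(1/\sigma)$ of the normal cdf. The level $t_n=\sqrt n+2nr_n$ lies $(\frac12+o(1))\sqrt{\log n}$ standard deviations above the mean, so $\p\{N_j>t_n\}=n^{-1/8+o(1)}$. Multinomial counts satisfy $\p\{\max_jN_j\le t\}\le\prod_j\p\{N_j\le t\}$ \citep{Mallows}. Therefore
\[
\p\{\max_jN_j\le t_n\}\le\exp\big(-n^{3/8+o(1)}\big)\to0 .
\]
By \eqref{eq:gain}, $\max_j2n\,U_nf_{S_{n,j}}\ge nr_n-O_\p(1)$, which tends to infinity in probability.

On the other hand, with probability at least $1-1/n$, no interval of mass at most $n^{-3}$ contains two observations. In that case $2n\,U_nf_{S_{n_l,j}}\le4$ for all $l>k$ and all $j$. Moreover, $U_nf_{S^*}=0$. So, with probability at least $5/6-o(1)$, the maximum in \eqref{eq:erm} is attained, and only among the finitely many $S_{n_l,j}$ with $l\le k$. Each of these has regret $r_{n_l}\ge r_n$.

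\paragraph{Proof of (ii).}
Let $T$ be the indicator of $J^2$ and let $\Scal_0=\{tT:0\le t\le1\}$. We have $R^-(T)=1/4>\alpha$ and $\widehat R_n^-(T)=\hat\pi_1\hat\pi_2$, where $\hat\pi_y$ is the proportion of the observations with label $y$ that lie in $J$. With probability tending to one, $\widehat R_n^+(T)>0$ and $\widehat R_n^-(T)>\alpha+\Phi$. The solution of \eqref{eq:erm} then saturates the constraint, so that
\[
R^-(\hat S_n)=\frac{\alpha+\Phi}{4\hat\pi_1\hat\pi_2}.
\]
Given the labels, $\hat\pi_1$ and $\hat\pi_2$ are independent binomial proportions with mean $1/2$. Thus $\sqrt n(4\hat\pi_1\hat\pi_2-1)$ has a nondegenerate centered normal limit, and $\p\{R^-(\hat S_n)>\alpha+\Phi\}\to1/2$.\qed

\end{document}
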